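# The Cost of Finding an Optimality Certificate in Monotonic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incumbent transcending subproblem of monotonic optimization in $n$ variables, with a Lipschitz reverse constraint. Suppose that $N$ well chosen function evaluations would prove that the incumbent cannot be improved, with tolerance $\varepsilon/2$. We give a randomized procedure which, knowing neither these points nor $N$, obtains such a proof with tolerance $\varepsilon$ after
$$N\left(1+\sqrt{(\log 4N)/n}\right)^{O(n)}\log(2/\varepsilon)$$
evaluations on average. For large $n$, $\varepsilon\le 1/36$ and $n^3\le N\le\varepsilon^{-n/10}$, this is best possible up to the constant in the exponent and the factor $\log(2/\varepsilon)$. In contrast, branch and bound may need order $N^{n/4}$ boxes in fixed even dimension $n\ge6$, whatever the rectangular subdivision rule. The upper bound extends to every bounding test that is monotone under inclusion of boxes. Only evaluations are counted, not auxiliary computation.

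**Key words:** Monotonic optimization, Essential ε-optimal solution, Incumbent transcending, Optimality certificate, Oracle complexity, Branch and bound.

## 1. Introduction

The canonical problem of monotonic optimization [11] is
$$\min\{f(x)\mid g(x)\le 0,\ h(x)\ge 0,\ x\in Q\},\qquad Q=[0,1]^n, \tag{CMO}$$
where $f,g,h$ are continuous and increasing for the componentwise order. Tuy [12] calls a nonisolated feasible point $\bar x$ *essential ε-optimal* if
$$f(\bar x)-\varepsilon\le v:=\inf\{f(x)\mid g(x)\le0,\ h(x)>\varepsilon,\ x\in Q\}.$$
His successive incumbent transcending (SIT) scheme computes such a point by solving subproblems of the following form, with $G=\max\{f-\gamma,g\}$ for various levels $\gamma$.

(∗) *Find $x\in Q$ with $G(x)\le0<h(x)$, or declare that no $x\in Q$ satisfies $G(x)\le 0$ and $h(x)>\varepsilon$.*

A point with $G(x)\le0<h(x)$ will be called a *solution*. We assume $0<\varepsilon<1$. A pair $(G,h)$ is *admissible* if both functions are continuous and increasing and $h$ is 1-Lipschitz for the maximum norm. An *evaluation* returns $G(x)$ and $h(x)$ at a chosen point of $Q$.

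The branch and bound method of [12] solves (∗) in finitely many steps. Many instances, however, have short proofs of optimality, and neither finiteness nor a worst case bound tells us whether a method can find them. This is the question we address.

Write $\mathbf 1=(1,\dots,1)$, let $x^+$ be the componentwise positive part, and put $\check x=(x-\frac\varepsilon4\mathbf 1)^+$. A nonempty finite set $X\subset Q$ is *decisive* for $(G,h)$ if, for every admissible $(G',h')$ agreeing with $(G,h)$ on $X$ and every $x\in Q$,
$$G'(x)\le0,\quad h'(x)>\varepsilon/2\quad\Longrightarrow\quad \check x\text{ is a solution for }(G,h). \tag{1}$$
Let $N(G,h)$ be the least size of a decisive set. It is finite, since the grid $\frac\varepsilon8\mathbb Z^n\cap Q$ is decisive.

When there is no solution, a decisive set is exactly a certificate for the declaration in (∗) with tolerance $\varepsilon/2$. Then $N(G,h)$ is the cost of the best error-free method at that tolerance, even if the method is designed for this one instance. When solutions exist, (1) asks that the relaxation determined by $X$ have no spurious ones.

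Throughout, logarithms are natural, and $c,C$ are positive absolute constants whose values may change. Put
$$R(n,N)=\left(1+\sqrt{\frac{\log 4N}{n}}\right)^{n}.$$

**THEOREM 1.** *There is a randomized procedure, depending only on $n$ and $\varepsilon$, which always answers* (∗) *correctly for admissible pairs. If $N(G,h)\le N$, its expected number of evaluations is at most*
$$C\,N\,R(n,N)^{C}\log(2/\varepsilon). \tag{2}$$

**THEOREM 2.** *Let $n$ exceed an absolute constant, $\varepsilon\le1/36$ and $n^3\le N\le\varepsilon^{-n/10}$. Suppose a randomized procedure answers* (∗) *correctly with probability at least $2/3$ on every admissible pair. Then, on some admissible pair without solutions and with $N(G,h)\le N$, its expected number of evaluations is at least*
$$N\,R(n,N)^{c}.$$

In this range the price of not knowing the certificate is thus $R^{\Theta(1)}$, up to one factor $\log(2/\varepsilon)$. It is $\exp\Theta(\sqrt{n\log N})$ when $\log N\le n$, and $(2+(\log N)/n)^{\Theta(n)}$ otherwise. In particular, a certificate of size $e^{o(n)}$ can always be replaced by one found in $e^{o(n)}\log(2/\varepsilon)$ evaluations.

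Comparison with the best method for each instance is classical in Lipschitz optimization: see Hansen, Jaumard and Lu [6] for one variable and [2, 13] for several. There one evaluation excludes a ball. Here it excludes an orthant, which can represent a box of any shape, and the useful shapes are unknown. The standard dyadic decomposition, used for box certificates in [1], gives a bound $N(C\log(2/\varepsilon))^{O(n)}$. That bound is exponential in $n$ however small $N$ is.

Our main tool is an inequality for random orthants (Proposition 2). The closest earlier result is due to Hunter, Milojević, Sudakov and Tomon [7, Theorem 1.10]. If a fraction $\delta$ of the pairs from two subsets of $\{0,1\}^n$ satisfy $a\le b$, they find subfamilies of product density $\exp(-O(\sqrt{n\log(1/\delta)}))$ in which all pairs do. We extend this to arbitrary finite subsets of $\mathbb R^n$, with no dependence on the number of values a coordinate takes. Polylogarithmic incidence bounds for boxes in fixed dimension appear in [3, 4]. Patel and Vempala [9] obtain a related square root exponent for learning polyhedra, with the logarithm of the inverse margin under the root.

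Section 2 shows that subdivision methods cannot attain (2). Section 3 proves the orthant inequality, and Section 4 derives Theorem 1. Section 5 treats essential ε-optimal solutions and general bounding tests. Theorem 2 is proved in Section 6, and Section 7 concludes.

## 2. Pitfall of Box Subdivision

Write $\downarrow b=\{x\mid x\le b\}$ and $\uparrow b=\{x\mid x\ge b\}$. For a set $P$, let $\downarrow P$ be the union of the $\downarrow a$, $a\in P$. We first describe a construction of instances that will also be used in Section 6.

Let $\emptyset\ne P\subset\{0,\dots,M-1\}^n$, where $3\varepsilon M\le1$. Let $\mu(P)$ be the number of minimal elements of $\mathbb Z^n_+\setminus\downarrow P$. For an increasing function $F:\mathbb Z^n\to\{0,1\}$, define
$$G(x)=\min_{a\in P}\max_i(x_i-3\varepsilon a_i)-\frac\varepsilon2,\qquad
h(x)=\int_\varepsilon^{3\varepsilon}F\left(\left\lceil\frac{x-t\mathbf 1}{3\varepsilon}\right\rceil\right)dt-\frac\varepsilon2. \tag{3}$$

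**LEMMA 1.** (i) *The pair* (3) *is admissible. The value $h(x)$ is determined by the values of $F$ at no more than $n+1$ points, which depend only on $x$.*

(ii) *For $a\in P$ we have $G(3\varepsilon a)<0$ and $h(3\varepsilon a)=2\varepsilon F(a)-\varepsilon/2$.*

(iii) *Suppose $S\subset\{0,\dots,M-1\}^n$, $P\subset\downarrow S$ and $F=0$ on $S$. Then there is no solution, and $N(G,h)\le|S|+\mu(P)$.*

*Proof.* Both functions are increasing on $\mathbb R^n$. Adding $s\mathbf 1$ to $x$, with $s\ge0$, shifts the interval of integration by $s$, so $h(x+s\mathbf 1)\le h(x)+s$. With monotonicity this gives the Lipschitz bound. Each coordinate of the argument of $F$ changes at most once on the interval. This proves (i), and (ii) follows by substitution.

For (iii), let $X$ consist of the following points of $Q$:

- $3\varepsilon b+\varepsilon\mathbf 1$ for $b\in S$, where $h=-\varepsilon/2$;
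- $(3\varepsilon u-2\varepsilon\mathbf 1)^+$ for $u$ minimal in $\mathbb Z_+^n\setminus\downarrow P$, where $G\ge\varepsilon/2$.

Given $x\in Q$, set $z=\lceil(x-\varepsilon\mathbf 1)/3\varepsilon\rceil\in\mathbb Z^n_+$. Then $3\varepsilon z-2\varepsilon\mathbf 1\le x\le3\varepsilon z+\varepsilon\mathbf 1$. If $z\in\downarrow P$, then $x$ lies below a point of the first kind. Otherwise it lies above a point of the second kind. Hence every admissible pair agreeing with $(G,h)$ on $X$ has $h'(x)<0$ or $G'(x)>0$. □

A *subdivision proof* is obtained by repeatedly splitting $Q$ with hyperplanes orthogonal to the axes, until every resulting box satisfies one of two conditions:

(a) $\max\{G,h\}>0$ throughout the box;

(b) $h\le\varepsilon$ at its upper corner.

Each splitting hyperplane is assigned to one of its two sides. The method of [12, Section 5.2], with either of the two bounds given there, produces such a proof when it ends without finding a solution. Each of its reduction or separation cuts amounts to at most $n$ splits, so it creates $O(n)$ boxes per iteration.

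**PROPOSITION 1.** *Fix an even $n\ge6$. For all small $\varepsilon$ there is an admissible pair without solutions for which $N(G,h)=O_n(\varepsilon^{-2})$, while every subdivision proof has $\Omega_n(\varepsilon^{-n/2})$ boxes.*

*Proof.* Put $d=n/2$, $D=\lfloor1/(3\varepsilon(d-1))\rfloor$ and $M=(d-1)D$. Divide $\{0,\dots,M-1\}$ into $D$ *groups* of $d-1$ consecutive integers. The *colour* of an integer is its residue modulo $d-1$. Let
$$P=\{(\xi_1,M-1-\xi_1,\dots,\xi_d,M-1-\xi_d)\mid \xi\in\{0,\dots,M-1\}^d\}.$$
For each $i<j$ and each two values of the same colour, put into $S$ the vector whose $i$th and $j$th pairs of coordinates encode these values and whose other coordinates equal $M-1$. By the pigeonhole principle, $P\subset\downarrow S$. Let $F$ vanish exactly on $\downarrow S$. Lemma 1 gives $N(G,h)\le d^2M^2+d(M+1)$.

On the set $3\varepsilon P$, a split compares one variable $\xi_i$ with a threshold. A final box meeting $3\varepsilon P$ fails (a), by Lemma 1(ii). Its upper corner $y$ therefore has $h(y)\le\varepsilon$, so $F(\lceil(y-t\mathbf 1)/3\varepsilon\rceil)=0$ for some $t<3\varepsilon$. Thus all $a\in P$ with $3\varepsilon a$ in the box lie below one element of $S$. In other words, two variables are constant on the box and have the same colour.

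We now descend the tree in the manner of the delayer of [10]. Choose a group for each variable. As long as no split separates the group of $\xi_i$, follow the side containing that group. At the first split that does, fix a value of $\xi_i$ in its group, of a colour not yet used if possible, and follow this value from then on.

A variable that is never fixed is not constant on the final box. The first $d-1$ variables fixed have different colours. Hence all $d$ variables are fixed before a final box is reached. For each $i$, the range of $\xi_i$ in that box then has an endpoint in the chosen group. So each final box is reached for at most $2^d$ of the $D^d$ choices of groups, and there are at least $(D/2)^d$ final boxes. □

On these instances, Theorem 1 gives $\varepsilon^{-2}$ evaluations up to logarithmic factors. To achieve this, the cuts must be allowed to overlap.

## 3. Random Cut Vertices

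Suppose that an unknown orthant $\downarrow b$ may be discarded, and that it contains a noticeable share of the points still under consideration. We want to guess a vertex $\theta\le b$ for which $\downarrow\theta$ also contains many of them.

The coordinates of $\theta$ will be drawn one at a time, and the points reweighted after each draw. The weights come from Abel's classical identity
$$\int_{s_0}^{s_1}\frac{dt}{\pi\sqrt{(t-s_0)(s_1-t)}}=1\qquad(s_0<s_1). \tag{4}$$
What matters is that the integrand is a factor depending on the lower endpoint times a factor depending on the upper one.

Fix $q>2$ and put
$$p=\frac q{q-1},\qquad \eta=p-1,\qquad k=\frac2{q-2}=\frac{2\eta}{1-\eta},\qquad \sigma=\eta+k,\qquad K=(1+3k^2)^2 .$$
With $s(u)=\sin^2(\pi u/2)$, define on $[0,1]^2$
$$\varphi(\alpha,u)=\sqrt{\frac{s(u)}{s(u)-s(\alpha)}}\quad(\alpha<u),\qquad
\psi(u,\beta)=\sqrt{\frac{1-s(u)}{s(\beta)-s(u)}}\quad(u<\beta),$$
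and let both functions vanish elsewhere.

**LEMMA 2.** (i) *If $0\le\alpha<\beta\le1$, then $\int_0^1\varphi(\alpha,u)\psi(u,\beta)\,du=1$.*

(ii) *For every $\beta\in[0,1]$,*
$$\int_0^1\!\!\int_0^1\big[\varphi(r^{1/\sigma},u)\,\psi(u,\beta)\big]^p\,du\,dr\le K .$$

*Proof.* Let $\alpha<\beta$, $s_0=s(\alpha)$ and $s_1=s(\beta)$. The substitution $t=s(u)$ has $dt=\pi\sqrt{t(1-t)}\,du$, so it turns (i) into (4).

By (i), the integral $J(\alpha,\beta)=\int(\varphi\psi)^p\,du$ is the expectation of $(\varphi\psi)^\eta$ when $t$ has the density in (4). Under this law, $Y=\sqrt{(s_1-t)/(t-s_0)}$ and $1/Y$ both have density $2/(\pi(1+y^2))$ on $(0,\infty)$. Direct calculation gives
$$\varphi^2=\frac{s_1}{s_1-s_0}(1+A^2Y^2),\qquad \psi^2=\frac{1-s_0}{s_1-s_0}(1+B^2Y^{-2}),$$
where $A^2=s_0/s_1$ and $B^2=(1-s_1)/(1-s_0)$. One of these expressions increases with $Y$ and the other decreases. Chebyshev's integral inequality therefore yields
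$$J(\alpha,\beta)\le\left(\frac{\sqrt{s_1(1-s_0)}}{s_1-s_0}\right)^{\eta}\,\mathbb E(1+A^2Y^2)^{\eta/2}\;\mathbb E(1+B^2Y^2)^{\eta/2}. \tag{5}$$

With $\alpha'=\pi\alpha/2$ and $\beta'=\pi\beta/2$, the quotient in (5) equals
$$\frac{\sin\beta'\cos\alpha'}{\sin(\beta'+\alpha')\sin(\beta'-\alpha')}\le\frac1{\sin(\beta'-\alpha')}\le\frac1{\beta-\alpha}.$$
Bounding the density of $Y$ by $2/(\pi y^2)$, rescaling and integrating by parts, we get
$$\mathbb E(1+A^2Y^2)^{\eta/2}-1\le\frac{2A}\pi\int_0^\infty\frac{(1+y^2)^{\eta/2}-1}{y^2}\,dy
=\frac{2A\eta}\pi\int_0^\infty(1+y^2)^{\eta/2-1}dy\le\frac{2A}\pi k,$$
because the last integral is at most $1+1/(1-\eta)$. The same bound holds for $B$.

Put $z=\alpha/\beta$. The inequalities $x\le\sin(\pi x/2)\le\pi x/2$ on $[0,1]$ give
$$\frac{2A}\pi\le z,\qquad \frac{2B}\pi\le\frac{1-\beta}{1-\beta z}\le1-\beta+z .$$
Also $1+k(1-\beta+z)\le(1+k(1-\beta))(1+kz)\le\beta^{-k}(1+kz)$. Hence
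$$J(\alpha,\beta)\le\beta^{-\sigma}(1-z)^{-\eta}(1+kz)^2 .$$

In (ii) we may assume $\beta>0$, and only $r<\beta^\sigma$ contributes. After the substitution $r=(\beta z)^\sigma$, the double integral is at most
$$\begin{aligned}
\int_0^1\sigma z^{\sigma-1}(1-z)^{-\eta}(1+kz)^2dz
&\le1+\sigma\int_0^1\frac{(1-z)^{-\eta}-1}{z}\,dz+\frac{\sigma(2k+k^2)}{1-\eta}.
\end{aligned}$$
The integral on the right equals $\sum_{j\ge1}\eta/(j(j-\eta))$, which is at most $\frac{\pi^2}6\cdot\frac\eta{1-\eta}\le k$. Moreover $1/(1-\eta)=1+k/2$ and $\sigma\le3k/2$. The total is therefore at most
$$1+\tfrac92k^2+3k^3+\tfrac34k^4\le(1+3k^2)^2.\qquad\square$$

The absence of a term linear in $k$ is what produces the square root in $R$.

**Procedure V$(Z,q)$.** The input is a nonempty finite set $Z\subset\mathbb R^n$.

*Step 0.* Let $w$ be the uniform distribution on $Z$. Perform Steps 1–3 for $i=1,\dots,n$, and then return $\theta$.

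*Step 1.* List the points of positive weight by increasing $i$th coordinate, breaking ties in a fixed way. Assign to them consecutive half-open intervals $J_a\subset[0,1)$ of lengths $w(a)$.

*Step 2.* Draw $u_i$ uniformly from $(0,1)$. Set $\theta_i=a_i$, where $a$ is the point with $u_i^\sigma\in J_a$.

*Step 3.* Let $\Phi_i(a)$ be the mean of $\varphi(r^{1/\sigma},u_i)$ over $r\in J_a$, with $\Phi_i(a)=0$ if $w(a)=0$. Replace $w(a)$ by $w(a)\Phi_i(a)^p$ and normalize.

The means in Step 3 are finite, and the first of them is positive, so the procedure is well defined.

**PROPOSITION 2.** *Let $\nu$ be the uniform distribution on $Z$ and let $\theta$ be the output of* V$(Z,q)$. *For every $b\in\mathbb R^n$ and every $E\subset Z\cap\downarrow b$,*
$$\sum_{a\in E}\nu(a)\Pr(a\le\theta\le b)\ \ge\ \nu(E)^q\,K^{-n(q-1)} . \tag{6}$$

*Proof.* Let $w_i$ be the weights at the beginning of stage $i$. Put
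$$\beta_i=w_i\{a\mid a_i\le b_i\}^{1/\sigma},\qquad \Psi_i=\psi(u_i,\beta_i),\qquad \Pi(a)=\prod_{i=1}^n\Phi_i(a)\Psi_i .$$
If $\Phi_i(a)>0$, then $J_a$ meets $[0,u_i^\sigma)$, so $a_i\le\theta_i$. If $\Psi_i>0$, then $u_i^\sigma<\beta_i^\sigma$, so $\theta_i\le b_i$. Thus $\Pi(a)>0$ implies $a\le\theta\le b$.

Fix $u_1,\dots,u_{i-1}$. If $a\le b$ and $w_i(a)>0$, then $J_a\subset[0,\beta_i^\sigma)$, and Lemma 2(i) gives $\int\Phi_i(a)\Psi_i\,du_i=1$. Jensen's inequality on each $J_a$ and Lemma 2(ii) give
$$\sum_a w_i(a)\int_0^1(\Phi_i(a)\Psi_i)^p\,du_i\le K .$$
Now $w_i(a)$ is proportional to $\nu(a)\prod_{j<i}\Phi_j(a)^p$, and the factors $\Psi_j$ do not depend on $a$. Integrating successively in $u_n,\dots,u_1$, we obtain
$$\mathbb E\,\Pi(a)=1\quad(a\in E),\qquad \sum_{a\in Z}\nu(a)\,\mathbb E\,\Pi(a)^p\le K^n .$$
By Hölder's inequality,
$$\nu(E)=\sum_{a\in E}\nu(a)\,\mathbb E\,\Pi(a)\le K^{n/p}\Big(\sum_{a\in E}\nu(a)\Pr(a\le\theta\le b)\Big)^{1/q}.$$
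Since $q/p=q-1$, this is (6). □

It remains to choose $q$.

**LEMMA 3.** *Let $I>0$ and $\Lambda=n\log(1+\sqrt{I/n})$. There is an integer $i$ such that $q=2+2^i$ satisfies*
$$(q-2)I+n(q-1)\log K\le C\Lambda .$$
*If $I\ge1$, then also $|i|\le C\Lambda$.*

*Proof.* With $j=2^i$, the left side is $jI+2n(j+1)\log(1+12/j^2)$.

If $I\le n$, choose $\sqrt{n/I}\le j<2\sqrt{n/I}$. The left side is then at most $50\sqrt{nI}$, while $\Lambda\ge(\log2)\sqrt{nI}$. For $I\ge1$ we have $0\le i\le1+\frac12\log_2n$.

If $I>n$, choose $n/(2I)<j\le n/I$. The left side is at most $n+4n\log(1+48I^2/n^2)\le C\Lambda$, and $|i|\le1+\log_2(I/n)$. □

**COROLLARY 1.** *Let $A,B\subset\mathbb R^n$ be nonempty finite sets. Suppose that a fraction $\delta\in(0,1)$ of the pairs $(a,b)\in A\times B$ satisfy $a\le b$. Then there is $\theta\in\mathbb R^n$ with*
$$|A\cap\downarrow\theta|\,|B\cap\uparrow\theta|\ \ge\ \delta^2\left(1+\sqrt{\frac{\log(1/\delta)}n}\right)^{-Cn}|A|\,|B| .$$

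*Proof.* Apply (6) with $Z=A$ and $E=A\cap\downarrow b$, and average over $b\in B$. By Jensen's inequality, the expected product of the two relative sizes is at least $\delta^qK^{-n(q-1)}$. Now use Lemma 3 with $I=\log(1/\delta)$. □

## 4. Transcending the Incumbent

Let $\Gamma=\frac\varepsilon2\mathbb Z^n\cap Q$.

**Procedure (∗)**

*Step 0.* Set $Z=\Gamma$.

*Step 1.* If $Z=\emptyset$, make the declaration in (∗) and terminate. Otherwise draw $z$ uniformly from $Z$ and evaluate at $\check z$. If $\check z$ is a solution, return it and terminate.

*Step 2.* Draw $i\in\mathbb Z$ with probability $2^{-|i|}/3$ and set $q=2+2^i$. Obtain $\theta$ from V$(Z,q)$ and $-\theta'$ from V$(-Z,q)$. Evaluate at $\theta$ and $\theta'$.

*Step 3.* If $h(\theta)\le\varepsilon/2$, delete $\downarrow\theta$ from $Z$. If $G(\theta')>0$, delete $\uparrow\theta'$ from $Z$. Return to Step 1.

*Proof of Theorem 1.* Suppose $G(x)\le0$ and $h(x)>\varepsilon$. Rounding $x$ down to $\Gamma$ gives a point with $G\le0$ and $h>\varepsilon/2$, and such a point is never deleted. Hence every answer is correct.

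Let $X$ be decisive, with $|X|\le N$. For $y\in X$ put
$$D_y=\{z\in\Gamma\mid h(y)+\|(z-y)^+\|_\infty\le\varepsilon/2\}.$$
Put $U_y=\Gamma\cap\uparrow y$ if $G(y)>0$, and $U_y=\emptyset$ otherwise. A nonempty $D_y$ has the form $\Gamma\cap\downarrow b$ with $b\in\Gamma$ and $h(b)\le\varepsilon/2$.

We claim that these at most $2N$ sets cover every $z\in\Gamma$ for which $\check z$ is not a solution. Let $z$ lie in none of them, and consider
$$G'(x)=\max_{y\in X}\big(G(y)-L\|(y-x)^+\|_\infty\big),\qquad h'(x)=\min_{y\in X}\big(h(y)+\|(x-y)^+\|_\infty\big).$$
For large $L$, this pair is admissible, agrees with $(G,h)$ on $X$, and satisfies $G'(z)\le0$ and $h'(z)>\varepsilon/2$. By (1), $\check z$ is a solution, which proves the claim.

Consider one round, and let $\nu$ be uniform on the current set $Z$. If $\check z$ is a solution for at least half of the points of $Z$, the procedure terminates with probability at least $1/2$.

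Otherwise there are disjoint sets $E_1,\dots,E_m\subset Z$, with $m\le 2N$ and total mass at least $1/2$, each contained in some $D_y$ or $U_y$. If $E_j\subset D_y=\Gamma\cap\downarrow b$, then a point $a\in E_j$ is deleted whenever $a\le\theta\le b$. The symmetric statement holds for $U_y$ and $\theta'$. For a given $q$, Proposition 2 and convexity show that the expected fraction of $Z$ deleted is at least
$$K^{-n(q-1)}\sum_j\nu(E_j)^q\ \ge\ \tfrac12(4NK^n)^{1-q}.$$
Take $i$ and $q$ from Lemma 3 with $I=\log4N$. Allowing for the probability of drawing this $i$, the expected fraction deleted is at least
$$\xi:=\tfrac16\,2^{-|i|}(4NK^n)^{1-q}\ \ge\ \frac{c}{N\,R(n,N)^{C}} .$$

Count $|Z|$ as zero after termination. In both cases a round multiplies its expectation by at most $1-\xi$. The probability that $|Z|>0$ after $t$ rounds is thus at most $|\Gamma|e^{-\xi t}$, and the expected number of rounds is $O((1+\log|\Gamma|)/\xi)$. Each round uses at most three evaluations. Finally, $\log|\Gamma|\le n\log(3/\varepsilon)$, and the factor $n$ is absorbed because $R(n,N)\ge2^{\sqrt n}$. □

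## 5. Applications

### 5.1. ESSENTIAL ε-OPTIMAL SOLUTIONS

Assume in (CMO) that $h$ is 1-Lipschitz for the maximum norm, that $h(0)<0$, and that $v<\infty$. Put
$$G_\gamma=\max\{f-\gamma,g\},\qquad N^*=\max_{\gamma\le v+\varepsilon}N(G_\gamma,h).$$
Let $m$ be the least integer with $2^m\varepsilon>f(\mathbf 1)-f(0)+\varepsilon$.

**A SIT Algorithm for (CMO)**

*Step 0.* Set $T=1$.

*Step 1.* Set $l=f(0)$ and $u=f(\mathbf 1)+\varepsilon$. Repeat the following $m$ times. Run Procedure (∗) at the level $\gamma=(l+u)/2$, interrupting it after $T$ evaluations. If it makes the declaration, set $l=\gamma$. Otherwise set $u=\gamma$.

*Step 2.* If some run has returned a point $\bar x$ with $f(\bar x)\le l+\varepsilon$, terminate with $\bar x$. Otherwise double $T$ and return to Step 1.

**PROPOSITION 3.** *The algorithm returns an essential ε-optimal solution. Its expected number of evaluations is at most $Cm^2N^*R(n,N^*)^C\log(2/\varepsilon)$.*

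*Proof.* Declarations are correct, so $l\le v$ throughout. The returned point is therefore feasible and satisfies $f(\bar x)-\varepsilon\le v$. Since $h(\bar x)>0>h(0)$, we have $\bar x\ne0$, and $t\bar x$ is feasible for all $t<1$ close to 1. So $\bar x$ is nonisolated.

At the end of Step 1 we have $u<l+\varepsilon\le v+\varepsilon\le f(\mathbf 1)+\varepsilon$, so $u$ is one of the levels tested. If the run at level $u$ was not interrupted, it returned a point that passes the test in Step 2.

Let $T_0$ be the bound (2) for $N=N^*$. By Markov's inequality, the probability that some run at a level $\gamma\le v+\varepsilon$ is interrupted during one pass is at most $mT_0/T$. A pass costs at most $mT$ evaluations, and it fails with probability at most $1/4$ once $T\ge4mT_0$. Summing over the passes gives $O(m^2T_0)$. □

### 5.2. GENERAL BOUNDING TESTS

Consider a test on the subboxes of $\{1,\dots,M\}^d$. Call it *isotone* if every subbox of a passing box also passes. Comparing a lower bound with the incumbent value gives such a test whenever the bound cannot decrease as the box shrinks. Examples are natural interval extensions, mixed monotonic bounds [8], and the linear programming bound of an integer program.

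**PROPOSITION 4.** *Suppose that $\{1,\dots,M\}^d$ is the union of $N$ boxes which pass an isotone test. Without knowledge of $N$ or of these boxes, a covering by passing boxes can be found with an expected number of at most $C\,N\,R(2d,N)^C\log 2M$ tests.*

*Proof.* Represent $x$ by $(x,-x)\in\mathbb R^{2d}$ and the box $[y,y']$ by $(y',-y)$. Then $x$ belongs to a box exactly when its representative lies below that of the box. Let $Z$ consist of the representatives of the points not yet covered. In each round draw $q$ and $\theta$ as in Step 2 of Procedure (∗), test the box represented by $\theta$, and delete $\downarrow\theta$ if it passes. The calculation in Section 4 applies with the $N$ given boxes in place of the sets $D_y$. □

In particular, $N$ may be taken to be the number of leaves of the smallest rectangular branch and bound tree whose leaves all pass the test.

## 6. Lower Bound

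Let $P,B\subset\{0,\dots,M-1\}^n$ have uniform distributions $\nu,\pi$. Call $(P,B)$ a *$(\delta,\tau)$-configuration* if each $b\in B$ has $\nu(\downarrow b)=\delta>0$, each $a\in P$ has $\pi(\uparrow a)=\delta$, and
$$\nu(\downarrow z)\,\pi(\uparrow z)\le\tau^2\qquad\text{for all }z\in\mathbb Z^n. \tag{7}$$

**LEMMA 4.** *Let $(P,B)$ be a $(\delta,\tau)$-configuration with $3\varepsilon M\le1$, and put $H=\log(20|P|)$. For every procedure as in Theorem 2 there is an admissible pair without solutions such that*
$$N(G,h)\le 20H/\delta+\mu(P)$$
*and the expected number of evaluations is at least $c/(nH\tau)$.*

*Proof.* Form $S\subset B$ by including each element independently with probability $\min\{1,H/(\delta|B|)\}$. Call $z$ *light* if $\nu(\downarrow z)\le\tau$. Let $F(z)=0$ if $z$ is light or $z\in\downarrow S$, and let $F(z)=1$ otherwise. Then $F$ is increasing. Define $(G,h)$ by (3).

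A given $a\in P$ lies outside $\downarrow S$ with probability at most $e^{-H}$. Hence, with probability at least $0.9$, we have both $P\subset\downarrow S$ and $|S|\le20H/\delta$. For such $S$, Lemma 1(iii) gives the stated properties of $(G,h)$.

Suppose the expected number of evaluations is at most $T$ for every such $S$. By Markov's inequality, the procedure makes the declaration within $15T$ evaluations with probability at least $0.9(2/3-1/15)=0.54$, taken over $S$ and its own random choices.

These first $15T$ evaluations inspect at most $15T(n+1)$ values of $F$. Let $W$ be the set of $a\in P$ lying below an inspected point at which $F=0$. We estimate $\mathbb E\,\nu(W)$ by exposing $S$ gradually.

A light point needs no information about $S$ and contributes at most $\tau$. When any other point $z$ is inspected, expose the membership in $S$ of all elements of $B\cap\uparrow z$ not yet exposed. This determines $F(z)$. By (7), there are at most $\tau|B|$ such elements, so the conditional expected number of newly found members of $S$ is at most $\tau H/\delta$. Each of them lies above a set of mass $\delta$. Since $H\ge1$,
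$$\mathbb E\,\nu(W)\le15T(n+1)H\tau .$$

Now choose $a\in P$ uniformly and independently, and let $F_a$ be obtained from $F$ by setting it equal to 1 on $\uparrow a$. For the pair defined by $F_a$, Lemma 1(ii) gives $G(3\varepsilon a)<0$ and $h(3\varepsilon a)=3\varepsilon/2$. The declaration is then wrong, so it is made with probability at most $1/3$.

With the same random choices, the two runs agree during the first $15T$ evaluations unless $a\in W$. Therefore $\mathbb E\,\nu(W)\ge0.54-1/3$, and the lemma follows. □

Under Cartesian products of configurations, $\delta$ and $\tau$ multiply, while $\mu$ adds. Unused coordinates can be filled with the configuration $P=B=\{0\}$, for which $\delta=\tau=\mu=1$. We use two familiar building blocks. The first is a form of set disjointness (compare [7]). The second is the system of dyadic rectangles known from range searching and incidence problems [3, 5].

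*Block A.* For $m\ge3$, let $P$ consist of the unit vectors $e^1,\dots,e^m$ of $\mathbb R^m$, and let $B=\{\mathbf 1-e^i\}$. Then $\delta=1-1/m$ and $\mu\le m^2$. If the product in (7) is nonzero, $z$ is a 0–1 vector with, say, $j$ ones. The product is then $j(m-j)/m^2$, so we may take $\tau=1/2$.

*Block B.* For $L\ge1$ and $M=2^L$, let
$$P=\{(x,M-1-x,y,M-1-y)\mid x,y\in\{0,\dots,M-1\}\}.$$
Let $B$ consist of the dyadic rectangles $[x_1,x_2]\times[y_1,y_2]$ with exactly $M$ grid points, represented by $(x_2,M-1-x_1,y_2,M-1-y_1)$. There are $L+1$ shapes, and each shape tiles the grid. Thus $\delta=1/M$ and $\mu=2(M+1)$.

If $j\ge1$ of these rectangles have a common point, their shapes differ, and their intersection has at most $2^{1-j}M$ points. The product in (7) is then at most $j2^{1-j}\delta^2/(L+1)$. So we may take $\tau=\delta/\sqrt{L+1}$.

*Proof of Theorem 2.* Let $\ell$ be the largest integer with $2n^2\ell2^\ell\le N$. Since $N\ge n^3$ and $n$ is large,
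$$\ell\ge1,\qquad N<8n^2\ell2^\ell,\qquad \log4N\le C\ell .$$
In both cases below we construct a configuration with
$$1/\delta\le2^\ell,\qquad \mu(P)\le n^22^\ell,\qquad H\le3+\max\{n,2\ell\}.$$
For large $n$, the pair supplied by Lemma 4 then has $N(G,h)\le2n^2\ell2^\ell\le N$. Let $T$ be the expected number of evaluations on this pair.

*Case 1: $\ell<n/100$.* Put $m=\lceil2\sqrt{n/\ell}\rceil$ and take $d=\lfloor n/m\rfloor$ copies of Block A. Then $M=2$, $1/\delta\le4^{d/m}\le2^\ell$, $\tau=2^{-d}$ and $H\le n+3$. For large $n$ we have $d\ge\sqrt{n\ell}/3$, while $\ell\le\sqrt{n\ell}/10$. Hence
$$\frac TN\ \ge\ \frac{c\,2^{d-\ell}}{n^5}\ \ge\ 2^{\sqrt{n\ell}/5}.$$
This is at least $R(n,N)^c$, because $\log R(n,N)\le\sqrt{n\log4N}\le C\sqrt{n\ell}$.

*Case 2: $\ell\ge n/100$.* Put $d=\min\{\ell,\lfloor n/4\rfloor\}\ge n/100$. Take $d$ copies of Block B, with parameters $L_j\in\{\lfloor\ell/d\rfloor,\lceil\ell/d\rceil\}$ summing to $\ell$. Then $\delta=2^{-\ell}$ and $H\le3+2\ell$. Since $2^\ell\le N\le\varepsilon^{-n/10}$, we may take
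$$M\le2^{1+5\ell/n}\le2\varepsilon^{-1/2},$$
and then $3\varepsilon M\le6\sqrt\varepsilon\le1$.

Put $\lambda=\max\{2,\ell/n\}$. Each $L_j+1$ is at least $\lambda$, so $\tau\le2^{-\ell}\lambda^{-n/200}$. For large $n$,
$$\frac TN\ \ge\ \frac{c\,\lambda^{n/200}}{n^3\ell^2}\ \ge\ \frac{c\,\lambda^{n/200-2}}{n^5}\ \ge\ \lambda^{n/400}.$$
This is again at least $R(n,N)^c$, because $R(n,N)\le(1+C\sqrt{\ell/n})^n\le\lambda^{Cn}$. □

## 7. Conclusions

For monotonic problems with a Lipschitz reverse constraint, a proof of essential optimality can be found at a cost governed by the shortest proof at half the tolerance. In the range of Theorem 2, the unavoidable overhead is $(1+\sqrt{(\log4N)/n})^{\Theta(n)}$, up to one factor $\log(2/\varepsilon)$. Overlapping cuts with randomly drawn vertices attain it, whereas rectangular subdivision can lose a power of $N$ that grows with the dimension.

These results count evaluations. The procedure as stated keeps weights on a grid, so its auxiliary work is exponential in $n$, and the bounds are most relevant when evaluations or bounding tests are expensive. The best constant in the exponent remains open.
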